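\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,url}

\newtheorem{definition}{\underline{Definition}}[section]
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{proposition}{\underline{Proposition}}[section]
\newtheorem{remark}{\underline{Remark}}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\title{Approximately Core-Stable Local Caching Without a Centralizer
Under Heterogeneous File Preferences}
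\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile terminals (MTs) with different file preferences can gain much by coordinating their caches. However, selfish caching can lose almost all of this gain, and a centralizer that maximizes the total hit probability can leave a group worse off than it would be alone. We show that a local rule approximately resolves this conflict, without a centralizer, payments or any knowledge of preferences. Cached files expire at a fixed rate. Empty slots are refilled with requested files that were found at \emph{exactly one} neighbour and, with a small probability $\eps$, with files found at none. We analyze $N$ MTs with arbitrary preferences and cache sizes. We assume that at each request every other MT is in range independently with probability $\mu_0/N$, and that $N\ge\mu_0(\mu_0+1/\eps)/\eps^2$. In the steady state, no coalition can leave the network, optimize its own caches, and raise the hit probability of every member by more than $4\eps$ plus an own-cache term. This term is at most what the member's cache could achieve in isolation. It is also at most $(1+\ln\mu_k)/\mu_k$ if the member's interest group has density $\mu_k\ge1$ per neighbourhood. The guarantee covers the coalition of all MTs, and so implies approximate Pareto optimality. We also prove that, from empty caches, the network approaches its steady state in a time that is logarithmic in $N$ and independent of the library size and the preferences. Neither result uses a mean-field or characteristic-time approximation.
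\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{L}{ocal} caching lets a mobile terminal (MT) fetch a file from a nearby device instead of the cellular network. A cached copy serves everybody who passes by, but it occupies the memory of one owner. When the MTs want different files, they therefore disagree on what should be cached.

Guo, Duan and Zhang \cite{GDZ} modelled this conflict by interest groups with Poisson locations, and compared three regimes. Under no cooperation each group serves only itself. Under partial cooperation the groups share files but cache selfishly. Under full cooperation a centralizer collects all preferences and applies coordinate descent to a non-concave weighted sum of the groups' utilities. Full cooperation had the highest social utility in their experiments, and they proposed a game-theoretic study as future work.

Their comparison raises two questions. First, which fully cooperative outcome would the groups accept? No group should prefer to operate alone, and the same should hold for every alliance of groups. In game-theoretic terms, the outcome should lie in the \emph{core}. Second, can such an outcome be reached when nobody collects the preferences? We answer both questions, up to explicit errors, with one cache admission rule. Our contributions are the following.

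\begin{itemize}
\item \emph{A local rule with an explicit steady state:} Section~\ref{sec:model} gives a finite version of the model of \cite{GDZ}, with independent contacts and arbitrary cache sizes. Section~\ref{subsec:rule} introduces \emph{single-source admission}. An MT only needs to observe whether the file it has just requested is held by zero, one or several neighbours.

\item \emph{Approximate stability and efficiency:} Theorem~\ref{thm:core} shows that, in a large enough network, the steady state is in the core up to $4\eps$ and an own-cache term. For coalitions of whole groups, that term can be replaced by a factor $\mu_k/(1+\mu_k)$. With the same errors, the steady state globally maximizes a weighted sum of utilities, in which the weight of an MT is its mean number of empty slots.

\item \emph{Convergence in logarithmic time:} Under the same assumptions, Theorem~\ref{thm:mix} bounds the time needed to approach the steady state from empty caches. The bound is logarithmic in the number of MTs and does not involve the library or the preferences.

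\item \emph{Comparison with the benchmarks:} Section~\ref{sec:bench} gives Poisson networks in which selfish caching has utility close to $0$ and the rule has utility close to $1$. It also shows that the social optimum can be far from the core.
\end{itemize}

\subsection{Related Work}
Three lines of work are relevant. The first optimizes caches for known individual preferences. Besides \cite{GDZ}, it includes the submodular formulation of \cite{ChenYang} and the network utility maximization of \cite{LeeMolisch}. Nash equilibria of selfish caches on graphs are studied in \cite{MaYehHuang}. Our concern is instead with what a coalition can obtain by leaving.

The second line designs distributed replication rules. Reich and Chaintreau \cite{QCR} replicate a file according to a local measurement of its scarcity, and obtain the optimal allocation in a homogeneous network. Psephos \cite{Psephos} maximizes social welfare under heterogeneous demand and mobility. For small cells, the lazy policy of Leonardi and Neglia \cite{Lazy} refreshes a copy only when no other cache could have served the request. Its extension $q$LRU-$\Delta$ \cite{Swiss} is asymptotically optimal for the total gain, under the characteristic-time and exponentialization approximations. The idea of detecting marginal value through scarcity comes from these works, and several of them allow more general topologies than ours. They all maximize a total, which can be unstable (Proposition~\ref{prop:social}). Our rule applies the scarcity signal to the cache of the \emph{requester}, so that the influence of an MT is limited by the memory it contributes.

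The third line concerns public goods. Foley \cite{Foley} proved that Lindahl equilibria, which charge personalized prices, lie in the core. The last step of our stability proof is his argument. Fain, Goel and Munagala \cite{FGM} and Kroer and Peters \cite{KP} compute such equilibria by convex programming, and \cite{ROBUS} uses the core to allocate a centrally managed cache. Since \cite{KP} covers separable piecewise-linear concave utilities, we do not claim that existence or centralized computation of an approximately stable allocation is new. Proportional response dynamics for public goods are analyzed in \cite{Brandl,KP} and, beyond the uncapped linear case, in \cite{TaoZheng,Caps,Joint}. In these iterations each agent evaluates its own utility and divides a budget. Our rule can be seen as a sampled form of proportional response. Its agents know neither their utilities nor the allocation, store whole files, and see one random neighbourhood at a time. To our knowledge, it is the first request-driven caching rule with a guarantee against all coalitions.

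The convergence proof uses the Bochner method of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}; see \cite{ChenWang} for recent work on related birth--death chains. It also uses an entropy inequality of Cryan, Guo and Mousa \cite{CGM}. The plan of combining a spectral gap with an entropy inequality that has an additive defect is borrowed from work on mean-field diffusions \cite{CRW,Wang}.

\section{System Model}\label{sec:model}
Table~\ref{tab:symbols} collects the main notation.

\begin{table}[h]
\caption{Main Symbols}\label{tab:symbols}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$N$, $N_k$ & Number of MTs in the network and in group $\cG_k$\\
$r_{i,f}$, $\rho_i$, $M_i$ & Request distribution, request rate and cache size of MT $i$\\
$p$, $q$ & Contact probability, and $q=1-p$\\
$\mu_0$, $\mu_k$ & Densities $pN$ and $pN_k$\\
$S_i$, $n_f$ & Files cached by MT $i$, and number of copies of file $f$\\
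$o_i$, $a_i$ & Number of empty slots of MT $i$, and its steady-state mean\\
$U_i$, $U_i'$ & Utility under the rule, and inside a coalition that has left\\
$\eps$, $\alpha$ & Parameter of the rule, and $\alpha=\eps q/p$\\
\hline
\end{tabular}
\end{table}

\subsection{Requests and Contacts}
There are $N$ MTs and a finite library $\cF$ of equal-sized files. MT $i$ has $M_i\ge1$ cache slots and makes requests according to a Poisson process of rate $\rho_i>0$. Each request is for file $f$ with probability $r_{i,f}\ge0$, and all requests are independent. The MTs are divided into interest groups $\cG_1,\dots,\cG_K$ of sizes $N_1,\dots,N_K$. Members of a group have the same request distribution and cache size. We allow $K=N$, so the preferences are arbitrary.

At each request, every other MT is a neighbour of the requester with probability $p\in(0,1)$, independently of everything else. This describes MTs that mix uniformly and move quickly compared with the time between requests. We write $q=1-p$, $\mu_k=pN_k$ and $\mu_0=pN$. When $N\to\infty$ with the $\mu_k$ fixed, the number of neighbours from group $k$ becomes Poisson with mean $\mu_k$, as in \cite{GDZ}.

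\subsection{Definition of Utilities}
A placement $S=(S_1,\dots,S_N)$ gives MT $i$ a set $S_i\subseteq\cF$ with $|S_i|\le M_i$. We also regard $S$ as the set of pairs $(i,f)$ with $f\in S_i$. Let $n_f$ be the number of MTs holding $f$. A request is a hit if the file is in the requester's cache or in that of a neighbour. Otherwise the file is downloaded from the cellular network. The miss probability of MT $i$ is
\begin{align}
L_i(S)=\sum_{f\notin S_i}r_{i,f}\,q^{n_f}.
\end{align}
Following \cite{GDZ}, its utility under a random placement is the hit probability $1-\E L_i(S)$.

\subsection{Coalitions and the Core}
A nonempty set $\cC$ of MTs may leave and form its own sharing network. Its members then have access only to one another's caches. A \emph{deviation} of $\cC$ is any probability distribution on placements $(T_i)_{i\in\cC}$ with $|T_i|\le M_i$. It may use full knowledge of the preferences and may correlate the caches. If $y_f$ is the number of members holding $f$, member $i$ obtains
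\begin{align}
U_i'=1-\E\sum_{f\notin T_i}r_{i,f}\,q^{y_f}.
\end{align}

\begin{definition}
Utilities $(U_i)$ are \emph{in the core up to errors} $(d_i)$ if every deviation of every coalition has a member $i$ with $U_i'\le U_i+d_i$.
\end{definition}

When $\cC$ is one group, this compares the outcome with the non-cooperative benchmark of \cite{GDZ}. When $\cC$ contains all MTs, it is approximate weak Pareto optimality.

\section{Cooperative Local Caching Without a Centralizer}\label{sec:main}
Throughout the paper the parameter $\eps$ satisfies
\begin{align}\label{eq:A}
0<\eps\le\tfrac14,\qquad N\ge\mu_0(\mu_0+1/\eps)/\eps^2 .
\end{align}
The second condition says that $p(\mu_0+1/\eps)\le\eps^2$. It does not involve the library, the groups or the cache sizes. With $\alpha=\eps q/p$, it implies
\begin{align}\label{eq:small}
p\le\eps^3,\qquad p\mu_0\le\eps^2q^2,\qquad \alpha\ge15,\qquad 0.9\,\eps\le p(\alpha-1)\le\eps .
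\end{align}

\subsection{Single-Source Admission}\label{subsec:rule}
Every MT runs Algorithm I in Table~\ref{tab:alg}. It needs to know only $\eps$, its own cache size and its own request rate.

\begin{table}[h]
\caption{Single-Source Admission at MT $i$}\label{tab:alg}
\hrule\vspace{0.15cm}
\centerline{\textbf{Algorithm I}}
\vspace{0.15cm}\hrule\vspace{0.1cm}
\begin{itemize}
\item[1.] \textbf{Expiry:} Delete each cached file after an independent exponential time of rate $\gamma_i=\eps\rho_i/M_i$.
\item[2.] \textbf{Marking:} On requesting a file $f\notin S_i$, count the neighbours that hold it.
\begin{itemize}
\item[1)] If there is exactly one, mark $f$.
\item[2)] If there is none, mark $f$ with probability $\eps$.
\item[3)] If there are two or more, do not mark $f$.
\end{itemize}
\item[3.] \textbf{Admission:} If $f$ is marked, choose one of the $M_i$ slots uniformly at random. Store $f$ there if the slot is empty.
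\end{itemize}
\vspace{0.1cm}\hrule
\end{table}

The motivation is as follows. Suppose that the number of holders of $f$ in range is Poisson with mean $x$. The file is found with probability $1-e^{-x}$. It is found at exactly one neighbour with probability $xe^{-x}=x\frac{d}{dx}(1-e^{-x})$. An MT therefore spends memory on each file in proportion to the supply of that file times its own marginal benefit from it. This is how a budget is spent in a Lindahl equilibrium.

We now turn to the finite network. A requested file with $m$ copies elsewhere is marked with probability
\begin{align}\label{eq:h}
mpq^{m-1}+\eps q^m=\eps h(m),\qquad h(m):=(1+m/\alpha)\,q^m .
\end{align}
In particular, $h\le1/\eps$. The placement is an irreducible Markov chain on the placements that contain only pairs with $r_{i,f}>0$. Let $o_i=M_i-|S_i|$. A pair $(i,f)\in S$ is removed at rate $\gamma_i$, and a pair $(i,f)$ is added at rate $\gamma_ib_{i,f}(S)$, where
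\begin{align}\label{eq:b}
b_{i,f}(S)=o_i\,r_{i,f}\,h(n_f)\,\one\{f\notin S_i\}.
\end{align}

\begin{proposition}\label{prop:pi}
The chain is reversible, with stationary distribution
\begin{align}\label{eq:pi}
\pi(S)=\frac1Z\prod_i\Big[(M_i)_{|S_i|}\prod_{f\in S_i}r_{i,f}\Big]\prod_fW(n_f),
\qquad W(n)=\prod_{m=0}^{n-1}h(m),
\end{align}
where $(M)_j=M(M-1)\cdots(M-j+1)$ and $Z$ is a normalizing constant.
\end{proposition}
\begin{IEEEproof}
Adding $(i,f)$ to $S$ multiplies \eqref{eq:pi} by $b_{i,f}(S)$. This is detailed balance.
\end{IEEEproof}

The distribution $\pi$ does not depend on the request rates, so it is symmetric within each group. Unless indicated otherwise, expectations are now taken under $\pi$. We put $U_i=1-\E L_i$ and $a_i=\E o_i$. Detailed balance gives $\E\sum_fb_{i,f}=\E|S_i|=M_i-a_i$. Since $\sum_fb_{i,f}\le o_i/\eps$, we obtain
\begin{align}\label{eq:a}
\frac{\eps}{1+\eps}\,M_i\le a_i\le M_i .
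\end{align}

For functions $G,H$ of the placement, define
\begin{align}\label{eq:dir}
\cE(G,H)=\E\sum_{x\in S}\big(G(S)-G(S-x)\big)\big(H(S)-H(S-x)\big),
\end{align}
and write $\cE(G)=\cE(G,G)$. Both theorems below rest on the following spectral gap. The obstacle to it is that a rare file reproduces itself, since $h$ increases for small $m$.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:A}, every function $G$ satisfies $\Var G\le\eps^{-1/2}\,\cE(G)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\subsection{Stability and Efficiency of the Steady State}
Let $\tau_i=\max_{|T|\le M_i}\sum_{f\in T}r_{i,f}$ be the best utility of MT $i$ in isolation. The \emph{own-cache term} of $i\in\cG_k$ is
\begin{align}
\delta_i=\begin{cases}
\min\{\tau_i,\ (1+\ln\mu_k)/\mu_k\},&\mu_k\ge1,\\
\tau_i,&\mu_k<1.
\end{cases}
\end{align}

\begin{theorem}\label{thm:core}
Assume \eqref{eq:A}, and let $(U_i)$ be the steady-state utilities under Algorithm I.
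\begin{itemize}
\item[(a)] Every deviation of every coalition $\cC$ satisfies
\begin{align}\label{eq:core}
\sum_{i\in\cC}a_i\big(U_i'-U_i-\delta_i-4\eps\big)\le0 .
\end{align}
Hence $(U_i)$ is in the core up to errors $\delta_i+4\eps$.
\item[(b)] Let $\cC$ be the union of the groups $\cG_k$, $k\in\cA$, and let $\bar U_k'$ be the average of $U_i'$ over $\cG_k$. Write $U_k$ and $a_k$ for the common values of $U_i$ and $a_i$ in $\cG_k$. Then
\begin{align}\label{eq:groups}
\sum_{k\in\cA}\mu_ka_k\Big(\frac{\mu_k}{1+\mu_k}\,\bar U_k'-U_k-4\eps\Big)\le0 .
\end{align}
\item[(c)] Suppose that all $M_i=1$, and that $U_i$ and $U_i'$ are both redefined as the probability that an accessible neighbour holds the requested file. Then \eqref{eq:core} holds with $\delta_i=0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:core}.
\end{IEEEproof}

\begin{remark}
The same weights $a_i$ work for all coalitions. Taking $\cC$ to be the whole network shows that the rule approximately attains the \emph{global} maximum of $\sum_ia_iU_i'$. The weights are chosen by the dynamics and cannot be prescribed.
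\end{remark}

\begin{remark}
The term $\delta_i$ is small if one cache can hold only a small part of the MT's demand, or if the MT's group is dense. It cannot simply be dropped from (a), because an isolated MT running Algorithm I stores random past requests and not its favourite files. If it is large, the network can spend half of the time in the steady state and half with every MT holding its favourite files. MT $i$ then obtains at least $(U_i+\tau_i)/2$. By (a), this is at least $U_i'/2-2\eps$ for some member of any deviating coalition.
\end{remark}

\begin{remark}
The core assumes that those who leave lose access to the other caches. We do not claim that Algorithm I is a Nash equilibrium when an MT can abandon the rule and still be served.
\end{remark}

\subsection{Convergence Time}
Let $M=\max_iM_i$, $\rho=\min_i\rho_i$ and $\Lambda=\max\{1,\mu_0M\}$.

\begin{theorem}\label{thm:mix}
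Assume \eqref{eq:A}, start Algorithm I with empty caches, and let $0<\eta<1$. The law of the entire placement at time $t$ is within total variation distance $\eta$ of $\pi$ whenever
\begin{align}\label{eq:time}
\rho\,t\ \ge\ \frac{6\Lambda M}{\eps^3}\Big(\ln\frac{NM}{\eps}+\frac1\eta\Big).
\end{align}
At all such times, Theorem~\ref{thm:core} therefore holds for the utilities at time $t$, with $4\eps+\eta$ in place of $4\eps$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

The left side of \eqref{eq:time} is the mean number of requests made by the least active MT. For fixed $\mu_0$, $M$, $\eps$ and $\eta$, it only needs to be of order $\log N$. We have not optimized the constants or the power of $\eps$.

\subsection{The Poisson Model}
In \cite{GDZ}, each MT of group $k$ independently caches one file drawn from a distribution $\bm c_k$. If the groups in $\cA$ share only among themselves, group $k\in\cA$ obtains
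\begin{align}\label{eq:poisson}
\cU_k^{\cA}(\bm c)=\sum_fr_{k,f}\Big(1-(1-c_{k,f})\,e^{-\sum_{j\in\cA}\mu_jc_{j,f}}\Big).
\end{align}
We omit the superscript when $\cA$ contains all groups. We also allow $\sum_fc_{k,f}<1$, meaning that a cache may be empty.

\begin{corollary}\label{cor:poisson}
Fix $0<\eps\le1/4$, the library and the preferences of $K$ groups, and let all $M_i=1$. Let $N\to\infty$ with $pN_k\to\mu_k\in(0,\infty)$. Let $\bm c^*$ be any limit point of the probabilities $c_{k,f}=\pi(f\in S_i)$, $i\in\cG_k$. Along the corresponding subsequence, $U_k\to\cU_k(\bm c^*)$. Moreover, for every nonempty set $\cA$ of groups and all caching distributions $\bm c'$, some $k\in\cA$ satisfies
\begin{align}
\cU_k(\bm c^*)\ge\frac{\mu_k}{1+\mu_k}\,\cU_k^{\cA}(\bm c')-4\eps .
\end{align}
\end{corollary}
\begin{IEEEproof}
Condition \eqref{eq:A} holds for large $N$. Since $\cE(n_f)=\E n_f\le N$, Lemma~\ref{lem:gap} gives $\Var(pn_f)\le p^2N\eps^{-1/2}\to0$. Thus $q^{n_f}\to\exp(-\sum_j\mu_jc^*_{j,f})$ in probability, which proves the first claim. Independent sampling from $\bm c'$ is a deviation with $\bar U_k'\to\cU_k^{\cA}(\bm c')$. For each large $N$ some term of \eqref{eq:groups} is nonpositive, and one index $k$ occurs infinitely often.
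\end{IEEEproof}

\section{Comparison With Selfish and Centralized Caching}\label{sec:bench}
In this section we compare the rule with the schemes of \cite{GDZ} in the model \eqref{eq:poisson}, allowing some request probabilities to be zero. We write $x_f=\sum_j\mu_jc_{j,f}$, and take $\bm c^*$ from Corollary~\ref{cor:poisson} with groups of equal size.

\subsection{Selfish Caching}
Under partial cooperation, each group maximizes its utility in the belief that the other groups cache according to their request distributions. At a Nash equilibrium it responds to their actual caching distributions.

\begin{proposition}\label{prop:selfish}
For every $\theta\in(0,1)$ there is an instance with the following property. Every group has utility $\theta$ under no cooperation, under partial cooperation and at every Nash equilibrium, whereas $\cU_k(\bm c^*)\ge1-3\theta-4\eps$ for every $k$.
\end{proposition}
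\begin{IEEEproof}
Take $K$ groups with $\mu_k=\mu\ge1/\theta$. Each group requests a private file with probability $\theta$. Otherwise it requests one of $F_0=\lfloor K\mu/\ln(1/\theta)\rfloor$ common files, uniformly at random. We have
\begin{align*}
\partial\cU_k/\partial c_{k,f}=r_{k,f}\,e^{-x_f}\big(1+\mu(1-c_{k,f})\big).
\end{align*}
In none of the three regimes does a group cache the private file of another group, nor is it believed to do so. The derivative is therefore at least $\theta e^{-\mu}$ for the group's own private file. It is at most $(1+\mu)/F_0$ for a common file. For large $K$, every group thus caches only its private file and has utility $\theta$.

Uniform caching of the common files gives every group at least $(1-\theta)^2$. By Corollary~\ref{cor:poisson} and the symmetry between the groups, $\cU_k(\bm c^*)\ge(1-\theta)^3-4\eps$ for every $k$.
\end{IEEEproof}

\subsection{The Social Optimum}
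The social optimum of \cite{GDZ} maximizes $\sum_k\mu_k\cU_k$. It can take the entire memory of a group and give nothing back, however dense the network is.

\begin{proposition}\label{prop:social}
Let $\mu_1=\mu_2=\mu\ge21$ be an integer. Let two groups request uniformly from disjoint sets of $6\mu$ and $2\mu$ files, respectively. Every social optimum gives group 1 utility $0$. Group 1 can obtain more than $0.15$ alone, and $\cU_1(\bm c^*)\ge0.14-4\eps$.
\end{proposition}
\begin{IEEEproof}
For a file $f$ of group 1 and either $k$, the derivative of $\cU_1+\cU_2$ in $c_{k,f}$ is at most $(\mu+1)/(6\mu)$. Some file $g$ of group 2 has $x_g\le1$, and hence $c_{1,g},c_{2,g}\le1/\mu$. The derivative in $c_{k,g}$ is then at least $(\mu-1)/(2e\mu)$, which is larger when $\mu\ge21$. So no optimum caches a file of group 1. Alone, group 1 obtains at least $1-e^{-1/6}>0.15$ by caching uniformly. Corollary~\ref{cor:poisson} with $\cA=\{1\}$ gives the last claim.
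\end{IEEEproof}

\section{Conclusions and Future Work}
In a large network with independent contacts, MTs with different preferences can cooperate without a centralizer. Caching the files that were found at a single neighbour leads, in logarithmic time, to a placement that no coalition can improve for all of its members by more than explicit errors.

Three questions remain. The first is whether another local rule can remove the own-cache term, which matters for sparse groups with concentrated demand. The second is whether a similar guarantee holds for non-uniform or slow mobility, where the product form \eqref{eq:pi} is no longer available. The third is how neighbours can verify that an MT follows the rule before they serve it.

\appendices

\section{Proof for Lemma \ref{lem:gap}}\label{app:gap}
Let $x,y$ range over the pairs $(i,f)$. When $x$ can be added to $S$, put $g_x(S)=G(S+x)-G(S)$. Put $b_{xy}(S)=\pi(S+x+y)/\pi(S)$ if $x\ne y$ and both can be added together, and $b_{xy}(S)=0$ otherwise. In the former case put
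\begin{align*}
d_{xy}(S)=g_x(S+y)-g_x(S)=g_y(S+x)-g_y(S).
\end{align*}
We drop the argument $S$ and omit terms with coefficient zero. The reversible generator with Dirichlet form $\cE$ is $\cL G=B-D$, where $B=\sum_xb_xg_x$ and $D=\sum_{x\in S}g_x(S-x)$. Detailed balance gives $\cE(G)=\E\sum_xb_xg_x^2$ and
\begin{align*}
\E D^2=\cE(G)+\E\sum_{x,y}b_{xy}(g_x+d_{xy})(g_y+d_{xy}),\qquad
\E[BD]=\E\sum_{x,y}b_{xy}\,g_y(g_x+d_{xy}).
\end{align*}
Expanding $(B-D)^2$ and symmetrizing in $x,y$, we obtain the Bochner identity
\begin{align}\label{eq:bochner}
\E(\cL G)^2=\cE(G)+\E\sum_{x,y}\Big[b_{xy}d_{xy}^2+(b_xb_y-b_{xy})g_xg_y\Big].
\end{align}
Define
\begin{align*}
J(m)=\frac{h(m+1)}{h(m)}-1=\frac{q}{m+\alpha}-p\ \ge-p .
\end{align*}
We split the sum in \eqref{eq:bochner} into four cases.

\emph{1) Different MTs and different files.} Here $b_{xy}=b_xb_y$, so the terms are nonnegative.

\emph{2) The same MT $i$, including $x=y$.} We may assume $o_i\ge1$. For $x\ne y$ we have $b_{xy}=(1-1/o_i)b_xb_y$. These terms therefore sum to at least
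\begin{align*}
\frac1{o_i}\Big(\sum_fb_{i,f}g_{i,f}\Big)^2+\Big(1-\frac1{o_i}\Big)\sum_fb_{i,f}^2g_{i,f}^2 .
\end{align*}

\emph{3) Different MTs and the same file $f$, with $J=J(n_f)\le0$.} Here $b_{xy}=(1+J)b_xb_y$. These terms sum to at least
\begin{align*}
|J|\Big[\Big(\sum_ib_{i,f}g_{i,f}\Big)^2-\sum_ib_{i,f}^2g_{i,f}^2\Big]\ge-p\sum_ib_{i,f}^2g_{i,f}^2 .
\end{align*}
If $o_i\ge2$, the loss for MT $i$ is covered by case 2. If $o_i=1$, then $b_{i,f}\le1/\eps$. Cases 2 and 3 together thus contribute at least $-(p/\eps)\cE(G)$ to \eqref{eq:bochner}.

\emph{4) Different MTs and the same file $f$, with $J=J(n_f)>0$.} Each term equals $b_{xy}\big(d_{xy}^2-\frac{J}{1+J}g_xg_y\big)$. Since $g_x=g_x(S+y)-d_{xy}$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac{J}{1+J}\,g_x^2\le J\,g_x(S+y)^2+d_{xy}^2,
\end{align*}
and likewise for $g_y$. Using $g_xg_y\le(g_x^2+g_y^2)/2$, the term is at least
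\begin{align*}
-\tfrac12\,J\,b_{xy}\big(g_x(S+y)^2+g_y(S+x)^2\big).
\end{align*}
The two halves have the same sum over ordered pairs. Substitute $S'=S+y$, so that $\pi(S)b_{xy}(S)=\pi(S')b_x(S')$. For given $S'$ and $x$, there are $n_f(S')=n_f(S)+1$ choices of $y$. Hence case 4 contributes at least $-\cE(G)\sup_{m\ge0}(m+1)\max\{J(m),0\}$.

With $\beta=p(\alpha-1)$, the arithmetic--geometric mean inequality gives
\begin{align*}
(m+1)J(m)\le1-\frac{\alpha-1}{m+\alpha}-p(m+\alpha)+\beta\le(1-\sqrt\beta)^2 .
\end{align*}
Combining the four cases and using \eqref{eq:small}, we find
\begin{align*}
\E(\cL G)^2\ge\big(2\sqrt\beta-\beta-p/\eps\big)\cE(G)
\ge\big(1.8\sqrt\eps-\eps-\eps^2\big)\cE(G)\ge\sqrt\eps\,\cE(G).
\end{align*}
Taking $G$ to be an eigenfunction shows that every nonzero eigenvalue of $-\cL$ is at least $\sqrt\eps$. Since the chain is irreducible, the lemma follows.

\section{Properties of a Single Cache}\label{app:single}
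In this appendix $M$ is any positive integer. For weights $\bm w=(w_f)$, let
\begin{align*}
Q_{M,\bm w}(T)=\frac{(M)_{|T|}}{Z_M(\bm w)}\prod_{f\in T}w_f,\qquad T\subseteq\cF,\quad|T|\le M,
\end{align*}
where $Z_M(\bm w)$ normalizes the distribution. Files of weight zero are ignored. Let $S_{-i}$ denote the caches of the MTs other than $i$, and let $m_f^i$ be the number of copies of $f$ in them. By \eqref{eq:pi},
\begin{align}\label{eq:cond}
\pi(\,\cdot\mid S_{-i})=Q_{M_i,\bm w^i},\qquad w_f^i=r_{i,f}\,h(m_f^i).
\end{align}

We use the following published facts. A real polynomial is \emph{stable} if it does not vanish when all variables lie in the open upper half-plane.
\begin{itemize}
\item The elementary symmetric polynomials $e_j$ are stable. Stability is preserved by products, positive scaling of variables, identification of variables, and nonzero limits of bounded degree. For a polynomial of degree at most $\ell$ in $y$, it is also preserved by polarization, which replaces $y^j$ by $e_j(y_1,\dots,y_\ell)/\binom{\ell}{j}$; see \cite{BBL}.
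\item A homogeneous stable polynomial with nonnegative coefficients is strongly log-concave \cite{BH}. In particular, it is log-concave on the positive orthant.
\item Let $P$ be a distribution on $\ell$-element sets whose generating polynomial is strongly log-concave. Its \emph{exchange walk} deletes a uniformly chosen element, and then adds an element with probability proportional to the weight of the resulting set. The Dirichlet form $\cE_\ell$ of this walk satisfies $\KL(\nu\|P)\le\ell\,\cE_\ell(\varphi,\ln\varphi)$ for every distribution $\nu=\varphi P$ \cite{CGM}. Here $\KL$ denotes relative entropy.
\end{itemize}

\begin{lemma}\label{lem:single}
Let $T\sim Q=Q_{M,\bm w}$, $I_f=\one\{f\in T\}$ and $c_f=\E_QI_f$.
\begin{itemize}
\item[(i)] For all $u_f>0$, $\ \ln\E_Q\prod_{f\in T}u_f\le\sum_fc_f(u_f-1)$.
\item[(ii)] For every function $G$, $\ \sum_f\Cov_Q(G,I_f)^2\le\Var_QG$.
\item[(iii)] $c_f\le Mw_f$ and $\Cov_Q(I_f,|T|)\ge0$.
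\item[(iv)] For every distribution $\nu=\varphi Q$ with $\varphi>0$, $\ \KL(\nu\|Q)\le\cE_Q(\varphi,\ln\varphi)$. Here $\cE_Q$ is defined as in \eqref{eq:dir}, with $Q$ in place of $\pi$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Consider $R(y,\bm z)=\sum_{j\le M}(M)_j\,y^{M-j}e_j(\bm z)$. It is the limit of $M!\,e_M(\bm z,y/\ell,\dots,y/\ell)$, with $\ell$ copies of $y/\ell$, as $\ell\to\infty$. So $R$ is stable, and $\ln Z_M(\bm w)=\ln R(1,\bm w)$ is concave in $\bm w$.

Part (i) is the tangent inequality for $\ln Z_M$ at $\bm w$, evaluated at $(u_fw_f)_f$.

The matrix $(w_fw_g\,\partial_f\partial_g\ln Z_M)$ equals $\Cov_Q(\bm I)-\operatorname{diag}(\bm c)$ and is negative semidefinite. Hence the eigenvalues of $\Cov_Q(\bm I)$ are at most $1$. With $d_f=\Cov_Q(G,I_f)$ we obtain $\|\bm d\|^2=\Cov_Q(G,\bm d\cdot\bm I)\le\|\bm d\|\sqrt{\Var_QG}$. This proves (ii).

Next, $c_f=\sum_{T\not\ni f}Q(T)(M-|T|)w_f\le Mw_f$. Given $|T|=j\ge1$, the probability that $f\in T$ is $w_fe_{j-1}/(e_j+w_fe_{j-1})$, where the $e_j$ are evaluated at the other weights. By Newton's inequalities this is nondecreasing in $j$, which proves (iii).

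For (iv), introduce $\ell\ge M$ dummy elements, and complete $T$ to an $\ell$-element set with uniformly chosen dummies. Up to a constant, the generating polynomial of this set is the polarization of $y^{\ell-M}R(y,(w_fz_f)_f)$, which is stable. Apply the inequality of \cite{CGM} to $\varphi$, regarded as a function of the completed set. The walk deletes a given $f\in T$ with probability $1/\ell$. After that, adding a dummy has weight $Q(T-f)/\binom{\ell}{|T|-1}$, while adding a file has weight at most $1/\binom{\ell}{|T|}$. So a dummy is added with probability $1-O(1/\ell)$. Thus $T$ moves to $T-f$ with probability $1/\ell+O(1/\ell^2)$, and exchanges one file for another with probability $O(1/\ell^2)$. By reversibility, the moves that enlarge $T$ contribute the same to $\cE_\ell$ as the moves that shrink it. Therefore $\ell\,\cE_\ell(\varphi,\ln\varphi)\to\cE_Q(\varphi,\ln\varphi)$ as $\ell\to\infty$.
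\end{IEEEproof}

\section{Proof for Theorem \ref{thm:core}}\label{app:core}
\emph{Step 1: Misses are not much rarer when slots are empty.} We show that
\begin{align}\label{eq:decouple}
\E[o_iL_i]\ge a_i\big(\E L_i-\tfrac98\eps\big).
\end{align}
Fix $i$, and write $\bm m=\bm m^i$, $O=o_i/M_i\in[0,1]$ and $L=L_i=\sum_{f\notin S_i}r_{i,f}q^{m_f}\in[0,1]$. By \eqref{eq:cond}, the conditional means $\bar O$ and $\bar L$ given $S_{-i}$ depend only on $\bm m$. By Lemma~\ref{lem:single}(iii), the conditional covariance of $O$ and $L$ is nonnegative. Hence $\Cov(O,L)\ge\Cov(\bar O,\bar L)$.

Reducing $m_f\ge1$ by one multiplies $w_f^i$ by
\begin{align*}
1+\zeta_f=\frac1q\Big(1-\frac1{m_f+\alpha}\Big).
\end{align*}
For a fixed function $G$ of $S_i$, this changes the conditional mean by $\Delta_fG=\zeta_f\Cov(G,I_f\mid\bm m)/(1+\zeta_fc_f)$. Since $-1/(m_f+\alpha)\le\zeta_f\le p/q$, we have by \eqref{eq:small}
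\begin{align*}
m_f\Big(\frac{\zeta_f}{1+\zeta_fc_f}\Big)^2
\le\max\Big\{\frac{Np^2}{q^2},\frac{m_f}{(m_f+\alpha-1)^2}\Big\}
\le\max\Big\{\frac{p\mu_0}{q^2},\frac1{4(\alpha-1)}\Big\}\le\eps^2 .
\end{align*}
Lemma~\ref{lem:single}(ii) now gives
\begin{align}\label{eq:influence}
\sum_fm_f(\Delta_fG)^2\le\eps^2\Var(G\mid\bm m).
\end{align}
Taking $G=O$ and averaging over $\bm m$ yields $\cE(\bar O)\le\eps^2\,\E O$.

The change in $\bar L$ has two parts. The first comes from the change in the conditional law, and \eqref{eq:influence} applies to it with $\Var(L\mid\bm m)\le1/4$. The second comes from the factor $q^{m_f}$ in $L$. It lies between $0$ and $r_{i,f}\,pq^{m_f-1}$. Since $mpq^{m-1}\le1$, we have $\sum_fm_f(r_{i,f}\,pq^{m_f-1})^2\le p$. The triangle inequality gives $\cE(\bar L)\le(\eps/2+\sqrt p)^2\le\eps^2$.

By Lemma~\ref{lem:gap}, the Cauchy--Schwarz inequality and \eqref{eq:a},
\begin{align*}
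|\Cov(\bar O,\bar L)|\le\eps^{3/2}\sqrt{\E O}\le\eps\sqrt{1+\eps}\;\E O\le\tfrac98\,\eps\,\E O .
\end{align*}
This proves \eqref{eq:decouple}.

\emph{Step 2: Personalized prices.} Define
\begin{align*}
P_{i,f}=\E\,\frac{b_{i,f}(S)}{n_f+\alpha}=\E\,\frac{\one\{f\in S_i\}}{n_f-1+\alpha},
\end{align*}
where the equality is detailed balance. Since $\alpha>1$ and $\pi$ is symmetric within groups,
\begin{align}\label{eq:prices}
\sum_iP_{i,f}\le1,\qquad P_{i,f}\le1/N_k\quad\text{for }i\in\cG_k .
\end{align}
For a vector $\bm y$ of nonnegative integers, let $V_i(\bm y)=1-\sum_fr_{i,f}q^{y_f}$. We claim that
\begin{align}\label{eq:lindahl}
a_i\Big(V_i(\bm y)-U_i-\tfrac{25}8\eps\Big)\le\eps\Big(\sum_fP_{i,f}\,y_f-M_i\Big).
\end{align}
In words, any supply of copies that MT $i$ clearly prefers costs more than its memory at its own prices.

At every integer $y$, the convex function $q^y$ lies on or above the line through its values at $m-1$ and $m$. Together with \eqref{eq:h}, this gives
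\begin{align*}
q^m-q^y\le pq^{m-1}(y-m)=\eps h(m)\Big(\frac y{m+\alpha}-1\Big)+\eps q^m .
\end{align*}
Consequently, in every state $S$,
\begin{align*}
L_i(S)-1+V_i(\bm y)\le\sum_{f\notin S_i}r_{i,f}\big(q^{n_f}-q^{y_f}\big)
\le\eps+\eps\sum_{f\notin S_i}r_{i,f}\,h(n_f)\Big(\frac{y_f}{n_f+\alpha}-1\Big).
\end{align*}
Multiply by $o_i$ and take expectations. By \eqref{eq:b} and $\E\sum_fb_{i,f}=M_i-a_i$, the right side becomes $2\eps a_i+\eps(\sum_fP_{i,f}y_f-M_i)$. By \eqref{eq:decouple}, the left side becomes at least $a_i(V_i(\bm y)-U_i-\frac98\eps)$. This proves \eqref{eq:lindahl}.

\emph{Step 3: Coalitions.} All three claims are linear in the deviation, so it suffices to treat a deterministic placement $(T_i)_{i\in\cC}$. Let $\bm y$ be its vector of copy numbers. Since $\sum_fy_f\le\sum_{i\in\cC}M_i$, \eqref{eq:prices} gives
\begin{align}\label{eq:budget}
\sum_{i\in\cC}\Big(\sum_fP_{i,f}\,y_f-M_i\Big)\le0 .
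\end{align}
We also have
\begin{align}\label{eq:own}
U_i'=V_i(\bm y)+\sum_{f\in T_i}r_{i,f}\,q^{y_f}.
\end{align}

By \eqref{eq:budget}, part (a) follows once each $i\in\cC$ satisfies
\begin{align}\label{eq:each}
a_i\big(U_i'-U_i-\delta_i-4\eps\big)\le\eps\Big(\sum_fP_{i,f}\,y_f-M_i\Big).
\end{align}
If $\delta_i=\tau_i$, this follows from \eqref{eq:lindahl} and \eqref{eq:own}. Otherwise $i\in\cG_k$ with $\mu_k\ge1$ and $\delta_i=(1+\ln\mu_k)/\mu_k$. Let $\ell=\lceil(\ln\mu_k)/p\rceil$, and form $\bm y'$ by adding $\ell$ to $y_f$ for each $f\in T_i$. Then $U_i'\le V_i(\bm y')+q^\ell\le V_i(\bm y')+1/\mu_k$. By \eqref{eq:prices} and \eqref{eq:a}, replacing $\bm y$ by $\bm y'$ increases the right side of \eqref{eq:lindahl} by at most
\begin{align*}
\frac{\eps M_i\ell}{N_k}\le a_i(1+\eps)\,\frac{\ln\mu_k+p}{\mu_k}
\le a_i\Big(\frac{\ln\mu_k}{\mu_k}+\frac\eps2\Big).
\end{align*}
The last step uses $(\ln\mu_k)/\mu_k\le1/e$ and $p\le\eps^3$. So \eqref{eq:lindahl} for $\bm y'$ implies \eqref{eq:each}.

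For (b), note that $pyq^y\le1-q^y$ for integers $y\ge0$. At most $y_f$ members of $\cG_k$ hold $f$, so averaging \eqref{eq:own} over $\cG_k$ gives
\begin{align*}
\bar U_k'\le V_k(\bm y)+\frac1{N_k}\sum_fr_{k,f}\,y_f\,q^{y_f}\le\Big(1+\frac1{\mu_k}\Big)V_k(\bm y).
\end{align*}
Now sum \eqref{eq:lindahl} over $\cC$, use \eqref{eq:budget}, and multiply by $p$.

For (c), the miss probability under the rule becomes $L_i^\circ=\sum_fr_{i,f}q^{m_f^i}$. It depends only on $\bm m^i$, so Step 1 applies to it, with zero conditional covariance. Since $M_i=1$, we have $o_iL_i=o_iL_i^\circ$. Hence \eqref{eq:lindahl} holds with $U_i=1-\E L_i^\circ$. The redefined $U_i'$ is at most $V_i(\bm y)$, and summing over $\cC$ completes the proof.

\section{Proof for Theorem \ref{thm:mix}}\label{app:mix}
The main step is to show that every distribution $\nu=\varphi\pi$ with $\varphi>0$ satisfies
\begin{align}\label{eq:defective}
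\KL(\nu\|\pi)\le\frac{6\Lambda}{\eps^2}\,\cE(\varphi,\ln\varphi)+3\Lambda\eps^{-3/2}.
\end{align}

\emph{Step 1: Reduction to single caches.} Let
\begin{align*}
\Gamma=\sum_i\E_\nu\KL\big(\nu(\cdot\mid S_{-i})\,\big\|\,\pi(\cdot\mid S_{-i})\big).
\end{align*}
By \eqref{eq:cond} and Lemma~\ref{lem:single}(iv), $\Gamma\le\cE(\varphi,\ln\varphi)$. Under $\nu$, the Shannon entropy of $S$ is at least the sum of the conditional entropies of $S_i$ given $S_{-i}$. Therefore
\begin{align}\label{eq:han}
\KL(\nu\|\pi)\le\Gamma+\E_\nu\Psi,\qquad
\Psi(S)=\sum_i\ln\pi(S_i\mid S_{-i})-\ln\pi(S).
\end{align}
From \eqref{eq:pi} and \eqref{eq:cond},
\begin{align}\label{eq:psi}
\Psi(S)=\ln Z-\sum_i\ln Z_{M_i}(\bm w^i)+\sum_f\big[n_f\ln h(n_f-1)-\ln W(n_f)\big].
\end{align}

\emph{Step 2: A pointwise bound on $\Psi$.} Fix $S$. Let $n_f'$ be the copy numbers of a separate sample from $\pi$, and put
\begin{align*}
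z_f=\E n_f',\qquad v_f=(1+z_f/\alpha)\,q^{n_f},\qquad
\xi_f(m)=\frac{z_f-m}{m+\alpha}>-1 .
\end{align*}
Let $\bm v^i=(r_{i,f}v_f)_f$. The relative entropy of $\pi$ with respect to $\prod_iQ_{M_i,\bm v^i}$ is nonnegative. Written out, this says
\begin{align*}
\ln Z\le\sum_i\ln Z_{M_i}(\bm v^i)+\sum_f\big[\E\ln W(n_f')-z_f\ln v_f\big].
\end{align*}
Since $m_f^i\le n_f$, we have $v_f^i\le w_f^i\,(1+\xi_f(m_f^i))$. Write $c_f^i=\pi(f\in S_i\mid S_{-i})$. The monotonicity of $Z_{M_i}$ and Lemma~\ref{lem:single}(i) give
\begin{align*}
\ln Z_{M_i}(\bm v^i)-\ln Z_{M_i}(\bm w^i)\le\sum_fc_f^i\,\xi_f(m_f^i).
\end{align*}
Inserting both bounds in \eqref{eq:psi}, we obtain
\begin{align}\label{eq:psi2}
\Psi\le\sum_{i,f}c_f^i\,\xi_f(m_f^i)+\sum_fB_f,\qquad
B_f=n_f\ln h(n_f-1)-\ln W(n_f)+\E\ln W(n_f')-z_f\ln v_f .
\end{align}

We now bound $B_f$, dropping the index $f$. Let $\kappa=-\ln q$, so that $p\le\kappa\le p/q=\eps/\alpha$. Then
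\begin{align*}
\ln W(n)=\sum_{m<n}\ln(1+m/\alpha)-\kappa\,n(n-1)/2 .
\end{align*}
The terms of $B_f$ that contain $\kappa$ sum to
\begin{align*}
-\tfrac\kappa2\,n(n-1)-\tfrac\kappa2\,\E[n'(n'-1)]+\kappa zn
\le-\tfrac\kappa2(n-z)^2+\tfrac\kappa2(n+z).
\end{align*}
For the other terms, let $A(u)=\int_0^u\ln(1+s/\alpha)\,ds=(u+\alpha)\ln(1+u/\alpha)-u$. Then
\begin{align*}
A(n)-\frac n\alpha\le\sum_{m<n}\ln(1+m/\alpha)\le A(n),\qquad
A(u)\le A(z)+A'(z)(u-z)+\frac{(u-z)^2}{z+\alpha},
\end{align*}
where the last bound follows from $\ln x\le x-1$. Lemma~\ref{lem:gap} gives $\Var n'\le z/\sqrt\eps$, and so $\E A(n')\le A(z)+z/(\alpha\sqrt\eps)$. The terms without $\kappa$ are therefore at most
\begin{align*}
n-z+\alpha\ln\big(1+\xi(n)\big)+\frac n\alpha+\frac z{\alpha\sqrt\eps}
\le-n\,\xi(n)+\frac n\alpha+\frac z{\alpha\sqrt\eps}.
\end{align*}
Moreover,
\begin{align*}
n\,\xi(n-1)-n\,\xi(n)=\frac{n(z+\alpha)}{(n+\alpha)(n+\alpha-1)}\le\frac{n+z}\alpha,
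\end{align*}
and $n_f\,\xi_f(n_f-1)=\sum_i\one\{f\in S_i\}\,\xi_f(m_f^i)$.

Both $\sum_fn_f$ and $\sum_fz_f$ are at most $NM$, and $NM/\alpha\le\Lambda/(\eps q)$. The error terms thus total at most $(3+\eps+\eps^{-1/2})NM/\alpha\le2.7\Lambda\eps^{-3/2}$. Hence \eqref{eq:psi2} yields
\begin{align}\label{eq:psi3}
\Psi\le\sum_iY_i-\frac p2\|\bm n-\bm z\|^2+2.7\Lambda\eps^{-3/2},\qquad
Y_i=\sum_f\big(c_f^i-\one\{f\in S_i\}\big)\,\xi_f(m_f^i).
\end{align}

\emph{Step 3: Averaging over $\nu$.} Let $s=\eps^2/(5\Lambda)\le1$. The numbers $c_f^i$ and $\xi_f^i=\xi_f(m_f^i)$ depend only on $S_{-i}$. By Lemma~\ref{lem:single}(i) and the bound $e^u-1-u\le u^2$ for $u\le1$,
\begin{align*}
\ln\E_\pi\big[e^{sY_i}\mid S_{-i}\big]\le\sum_fc_f^i\big(e^{-s\xi_f^i}-1+s\xi_f^i\big)\le s^2\sum_fc_f^i(\xi_f^i)^2 .
\end{align*}
We apply the variational inequality $\E_{P'}X\le\KL(P'\|P)+\ln\E_Pe^X$ to each conditional law, with $X=sY_i$. This gives
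\begin{align*}
\E_\nu\sum_iY_i\le\frac\Gamma s+s\,\E_\nu\sum_{i,f}c_f^i(\xi_f^i)^2 .
\end{align*}
By Lemma~\ref{lem:single}(iii), $c_f^i\le Mr_{i,f}(1+m_f^i/\alpha)$. Since $|m_f^i-n_f|\le1$,
\begin{align*}
s\sum_{i,f}c_f^i(\xi_f^i)^2\le\frac{sM}{\alpha^2}\sum_{i,f}r_{i,f}(z_f-m_f^i)^2
\le\frac{2sNM}{\alpha^2}\big(\|\bm n-\bm z\|^2+1\big)\le\frac p2\big(\|\bm n-\bm z\|^2+1\big).
\end{align*}
The last step uses $2sNM/\alpha^2\le2p/(5q^2)$. The quadratic term cancels the one in \eqref{eq:psi3}, so $\E_\nu\Psi\le\Gamma/s+3\Lambda\eps^{-3/2}$. Together with \eqref{eq:han} and $1+1/s\le6\Lambda/\eps^2$, this proves \eqref{eq:defective}.

\emph{Step 4: Convergence.} Let $\nu_t=\varphi_t\pi$ be the law at time $t$. By irreducibility, $\varphi_t>0$ for $t>0$. The Dirichlet form of the actual chain is \eqref{eq:dir} with the terms of MT $i$ multiplied by $\gamma_i\ge\gamma:=\eps\rho/M$. Hence
\begin{align*}
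\frac d{dt}\KL(\nu_t\|\pi)\le-\gamma\,\cE(\varphi_t,\ln\varphi_t).
\end{align*}
Since $h\le1/\eps$, we have $Z\le\prod_{i,f}(1+M_ir_{i,f}/\eps)$. For empty caches this gives $\KL(\nu_0\|\pi)=\ln Z\le NM/\eps$. By \eqref{eq:defective} and Gr\"onwall's inequality,
\begin{align*}
\KL(\nu_{t_1}\|\pi)\le3\Lambda\eps^{-3/2}+1\qquad\text{at}\qquad
t_1=\frac{6\Lambda}{\gamma\eps^2}\ln\frac{NM}\eps .
\end{align*}

Since $u\ln u\ge-1$, the mean of $\max\{\ln\varphi_{t_1},0\}$ under $\nu_{t_1}$ is at most $3\Lambda\eps^{-3/2}+2\le4\Lambda\eps^{-3/2}$. Put $H=8\Lambda\eps^{-3/2}/\eta$. By Markov's inequality, $\nu_{t_1}(\varphi_{t_1}>e^H)\le\eta/2$. Condition $\nu_{t_1}$ on the complementary event. This changes it by at most $\eta/2$ in total variation, and the resulting law has density at most $2e^H$ with respect to $\pi$.

By Lemma~\ref{lem:gap}, the chain has spectral gap at least $\gamma\sqrt\eps$. After a further time $t_2$, the conditioned law is therefore within total variation distance $\frac12\sqrt{2e^H}\,e^{-\gamma\sqrt\eps\,t_2}$ of $\pi$. This is at most $\eta/2$ when $t_2\ge5\Lambda/(\gamma\eps^2\eta)$. Condition \eqref{eq:time} ensures that $t-t_1$ is at least this large. Finally, utilities are expectations of functions with values in $[0,1]$, so at time $t$ they are within $\eta$ of their steady-state values. This completes the proof.

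\begin{thebibliography}{99}

\bibitem{GDZ}
Y.~Guo, L.~Duan, and R.~Zhang, ``Cooperative local caching under heterogeneous file preferences,'' arXiv:1510.04516.

\bibitem{ChenYang}
B.~Chen and C.~Yang, ``Caching policy for cache-enabled D2D communications by learning user preference,'' arXiv:1707.08409.

\bibitem{LeeMolisch}
M.-C. Lee and A.~F. Molisch, ``Individual preference aware caching policy design in wireless D2D networks,'' arXiv:1903.02705.

\bibitem{MaYehHuang}
Q.~Ma, E.~Yeh, and J.~Huang, ``Selfish caching games on directed graphs,'' arXiv:2012.14148.

\bibitem{QCR}
J.~Reich and A.~Chaintreau, ``The age of impatience: Optimal replication schemes for opportunistic networks,'' in \emph{Proc. ACM CoNEXT}, 2009.

\bibitem{Psephos}
S.~Ioannidis, L.~Massouli\'e, and A.~Chaintreau, ``Distributed caching over heterogeneous mobile networks,'' \emph{Queueing Syst.}, vol.~72, 2012.

\bibitem{Lazy}
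E.~Leonardi and G.~Neglia, ``Implicit coordination of caches in small cell networks under unknown popularity profiles,'' arXiv:1804.01895.

\bibitem{Swiss}
G.~Neglia, E.~Leonardi, G.~Ricardo, and T.~Spyropoulos, ``A Swiss army knife for caching in small cell networks,'' arXiv:1912.10149.

\bibitem{Foley}
D.~K. Foley, ``Lindahl's solution and the core of an economy with public goods,'' \emph{Econometrica}, vol.~38, no.~1, 1970.

\bibitem{FGM}
B.~Fain, A.~Goel, and K.~Munagala, ``The core of the participatory budgeting problem,'' in \emph{Proc. WINE}, 2016.

\bibitem{KP}
C.~Kroer and D.~Peters, ``Computing Lindahl equilibrium for public goods with and without funding caps,'' \emph{J. ACM}, 2026; arXiv:2503.16414.

\bibitem{ROBUS}
M.~Kunjir, B.~Fain, K.~Munagala, and S.~Babu, ``ROBUS: Fair cache allocation for data-parallel workloads,'' in \emph{Proc. ACM SIGMOD}, 2017.

\bibitem{Brandl}
F.~Brandl, F.~Brandt, M.~Greger, D.~Peters, C.~Stricker, and W.~Suksompong, ``Funding public projects: A case for the Nash product rule,'' \emph{J. Math. Econ.}, vol.~99, 2022.

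\bibitem{TaoZheng}
Y.~Tao and W.~Zheng, ``Fisher meets Lindahl: A unified duality framework for market equilibrium,'' preprint, 2025.

\bibitem{Caps}
``Lindahl equilibrium with caps: Theory and algorithms,'' arXiv:2612.42971.

\bibitem{Joint}
``Unifying Fisher market equilibria and Lindahl equilibria through joint production,'' arXiv:2612.50391.

\bibitem{BCDP}
A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta, ``Spectral gap estimates for interacting particle systems via a Bochner-type identity,'' \emph{J. Funct. Anal.}, vol.~232, 2006.

\bibitem{ChenWang}
Z.~Chen and Sihan Wang, ``High-dimensional ultra-log-concave distributions,'' arXiv:2609.23994.

\bibitem{CGM}
M.~Cryan, H.~Guo, and G.~Mousa, ``Modified log-Sobolev inequalities for strongly log-concave distributions,'' \emph{Ann. Probab.}, vol.~49, no.~1, 2021.

\bibitem{CRW}
F.~Chen, Z.~Ren, and Songbo Wang, ``Uniform-in-time propagation of chaos for mean field Langevin dynamics,'' arXiv:2212.03050.

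\bibitem{Wang}
Songbo Wang, ``Uniform log-Sobolev inequalities for mean field particles with flat-convex energy,'' preprint, 2024.

\bibitem{BBL}
J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett, ``Negative dependence and the geometry of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~2, 2009.

\bibitem{BH}
P.~Br\"and\'en and J.~Huh, ``Lorentzian polynomials,'' \emph{Ann. of Math.}, vol.~192, no.~3, 2020.

\end{thebibliography}
\end{document}
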